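# WHEN CAN SCORES SAFELY OVERTURN A VOTE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier's scores can correct a plurality vote over sampled solutions, but they can also spoil it. Call a rule *protective* if it is at least as accurate as plurality with $N$ samples, for every $N$, on every calibrated problem whose most likely answer is correct. We determine how many samples a protective rule needs in order to gain substantially from scores. With at most $N$ samples and finitely many score values in $(0,1)$, no protective rule improves plurality's error exponent, and every such rule fails when a wrong answer is more likely than the correct one. This includes nonlinear, randomized and early-stopping rules. One more sample reverses both conclusions. We construct a protective rule that uses at most $N+1$ samples, and at most $N$ on average. It improves the exponent on every problem where a protective rule with this cap can. It also recovers the correct answer with exponentially small error whenever scores sometimes exceed one half, even if a wrong answer is more likely. The rule does not know the distribution or the number of possible answers, and its accuracy guarantee has no error term.

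## 1 INTRODUCTION

Suppose a system samples $N$ solutions to a problem and returns the most frequent final answer (Wang et al., 2023). A verifier becomes available, and its scores are exactly calibrated on each problem. The designer would like to use them on one condition: problems that voting already handles must not lose any accuracy.

Consider the following joint law of answers and scores, taken from Anonymous (2026).

| Score | Correct answer | Wrong answer $a_1$ | Wrong answer $a_2$ |
|---|---|---|---|
| $1/5$ | .15 | .40 | .20 |
| $4/5$ | .20 | 0 | .05 |

Plurality converges to $a_1$, although the high scores plainly point to the correct answer. We show that *every* rule meeting the designer's condition with at most $N$ samples has accuracy tending to zero here. If the rule may occasionally draw sample $N+1$, it can meet the same condition, at no extra average cost, with accuracy tending to one.

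**What fixed weights leave open.** Anonymous (2026) studies votes with a fixed, bounded, positive weight for each score. Theorem 3 of that paper shows that such a vote meets the condition only if its weight is constant on $(0,1)$. The paper confines this impossibility to fixed weights. It also gives other selectors that can find a correct answer which is not the mode, but they carry no guarantee against plurality. Whether any rule can offer both protection and improvement remained open.

**Contribution.** The answer depends on a single sample. Theorem 1 gives an impossibility for all rules that use at most $N$ candidates. Theorem 2 gives one rule, using $N-1$, $N$ or $N+1$ candidates, that has exact protection together with exponential gains. It also identifies exactly which problems admit a better exponent.

## 2 SETUP: CANDIDATES, RULES, AND PROTECTION

**The fixed-problem model.** A candidate is a pair $(A,V)$ of an answer and a score in $[0,1]$. Candidates are iid from a law $P$ with finitely many answers, exactly one of which, $a^\star$, is correct. Answer labels come from a common infinite set. The law is *calibrated* if $P(A=a^\star\mid V)=V$. Write

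$$p_a=P(A=a),\qquad p=p_{a^\star},\qquad q=\max_{a\ne a^\star}p_a .$$

The *leading rivals* form the set $J=\{a\neq a^\star:p_a=q\}$, and $Q_a$ is the law of $V$ given $A=a$. Let $\mathcal C$ be the class of calibrated laws with $p>q$. We also use

$$H(v)=(2v-1)_+,\qquad h=\mathbb E H(V),\qquad h_2=\mathbb E H(V)^2,\qquad \omega=\operatorname{Var}(V).$$

**Rules and budgets.** A rule $\varphi$ receives a budget $N$, draws candidates one at a time, and returns an answer. It may randomize and stop early, and it need not treat labels symmetrically. Its *cap* is the largest number of candidates it may draw. Its error probability is $e_\varphi(N)$, and its error exponent is

$$I_\varphi=\liminf_{N\to\infty}-\tfrac1N\log e_\varphi(N).$$

Let $C_a$ be the number of votes for $a$ in a pool. A *count leader* maximizes $C_a$. Plurality returns a uniformly random count leader among $N$ candidates; first-occurrence tie-breaking has the same accuracy by exchangeability. Its error is $e_1(N)$. When $p>q>0$, its exponent is $I_1=-\log m_0$, where $m_0=1-p-q+2\sqrt{pq}$.

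**What protection means.** A rule is *protective* if

$$e_\varphi(N)\le e_1(N)\qquad\text{for every }P\in\mathcal C\text{ and every }N\ge1. \tag{1}$$

It is *eventually protective* if, for each $P\in\mathcal C$, the inequality holds beyond some budget that may depend on $P$. Theorem 1 assumes only the weaker property. Theorem 2 achieves the stronger one.

## 3 WHAT CAN A PROTECTIVE RULE DO WITH $N$ CANDIDATES?

**Theorem 1 (No gain at an equal cap).** *Let $\varphi$ be eventually protective with cap $N$. Let $P$ have scores in an interval $[v_0,w]\subset(0,1)$, with $P(V=w)>0$.*

1. *For every $\theta\in(0,1)$ and $C>0$, and all large $N$,*
$$\mathbb P\big(\varphi\text{ does not return a count leader, and at least }\theta N\text{ of the }N\text{ scores equal }w\big)\le e^{-CN}.$$
2. *If $p>q>0$, then $I_\varphi\le I_1$.*
3. *If $q>p$, then $e_\varphi(N)\to1$.*

The hypothesis holds for every law with finitely many scores in $(0,1)$. Thus a rule that improves the exponent on even one such law is less accurate than plurality on some law in $\mathcal C$, at infinitely many budgets. Score one must be excluded, since a candidate with that score is certainly correct.

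The obstruction is a family of calibrated laws in which all serious rivals have the correct answer's score distribution. Calibration is restored by spreading the remaining wrong mass over many rare answers. On these laws, overruling the count among the serious answers always loses, and there is almost nothing to gain elsewhere. The same obstruction acts at small budgets.

**Proposition 1 (A single budget).** *Suppose a rule with cap $N$ is at least as accurate as plurality throughout $\mathcal C$ at this one budget. Take a pool of $N$ candidates with scores in $(0,1)$, largest score $w$, and at most $K$ distinct answers, where $K>1/w$ is an integer. If $w$ occurs more than $K$ times, the rule returns a count leader with probability one.*

For example, take five votes for one answer at score $0.01$ and three votes for another at score $0.99$. A protective rule with cap eight must return the first answer.

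## 4 WHAT DOES ONE MORE CANDIDATE ALLOW?

**Theorem 2 (One extra candidate suffices).** *There is a single rule $\varphi$ with the following properties.*

1. ***Cost.*** *It draws $N-1$, $N$ or $N+1$ candidates. On every law, the expected number is at most $N$.*
2. ***Protection.*** *It satisfies (1).*
3. ***Improvement.*** *Let $P\in\mathcal C$ with $q>0$. If $Q_b\ne Q_{a^\star}$ for every $b\in J$, then $I_\varphi>I_1$. Otherwise no eventually protective rule with cap $N+1$ has exponent above $I_1$ on $P$.*
4. ***Recovery.*** *On every calibrated law, whichever answer is the mode, $I_\varphi\ge h^2/128$.*

Scores may have any distribution. Anonymous (2026, Theorem 1) shows that a positive weight, tuned to the known law, can improve the exponent exactly when $Q_{a^\star}$ lies outside the convex hull of $\{Q_b:b\in J\}$. Part 3 needs only that $Q_{a^\star}$ differ from each of these laws. It therefore covers that paper's Population B, where all such weights fail.

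The rule has three stages. Below an absolute budget $N_0$ it is simply plurality. Otherwise put $n=N-1$, draw $n$ candidates, and round each score to $S=\lfloor nV\rfloor/n$. Counts refer to these $n$ candidates unless stated otherwise. The pool is a *duel* $\{a,b\}$ if $a$ and $b$ each have at least four more votes than every other label. Its *gap* is $\ell=|C_a-C_b|$.

### 4.1 Stage 1: earn a reserve at ties

If one answer leads all others by at least two votes, stop sampling. Otherwise draw candidate $N$; if the pool is a duel, also draw candidate $N+1$ with probability $N^{-2}$.

The *provisional answer* is plurality's answer at budget $N$, which is already determined if sampling stopped. There are two exceptions, both requiring that candidate $N+1$ was drawn. Let $(A',V',S')$ describe that candidate. Let $V_a,V_b$ be the scores of the first candidates with answers $a,b$, and let $S_a,S_b$ be their rounded values.

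- If $a$ and $b$ are tied after $N$ candidates, choose $a$ with probability $\frac12+Z_1/16$ and $b$ otherwise, where
$$Z_1=(2+H(V'))\big(\mathbf 1\{A'=a\}-\mathbf 1\{A'=b\}\big)+\big(2V'-\mathbf 1\{A'\in\{a,b\}\}\big)\big(\mathbf 1\{S'=S_a\}-\mathbf 1\{S'=S_b\}\big).$$
- If $\ell=0$ and the last two candidates give $a$ and $b$ in either order, with scores $V'_a$ and $V'_b$, choose $a$ with probability $\frac12+Z_2/64$ and $b$ otherwise, where
$$Z_2=(V'_a-V'_b)\big(H(V_a)^2+H(V_b)^2\big).$$

Both statistics change sign when $a$ and $b$ are exchanged. Lemma 1 shows that this stage gains a small amount of accuracy against each rival. We call this gain the *reserve*. It pays for the mistakes of the later stages.

### 4.2 Stage 2: overturn close votes

This stage acts only in a duel. Let $a$ be provisional and $b$ its opponent, and put $k=\min(C_a,C_b)-1$. For $i\le k$, let $x_i$ and $y_i$ be the rounded scores of the $(i+1)$-th candidates with answers $a$ and $b$. These $2k$ candidates, together with those among the first $n$ that give other answers, are *retained*. Define

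$$D=\frac1n\max_u\Big|\sum_{i\le k}\big(\mathbf 1\{x_i\le u\}-\mathbf 1\{y_i\le u\}\big)\Big|,\qquad 
\rho_a=\min_{t\in[0,1]}\max_u\frac1n\Big|\sum_{i\text{ retained}}\mathbf 1\{S_i\le u\}f^{ab}_t(A_i,S_i)\Big|,$$

$$f^{ab}_t(A,v)=(1-v)\mathbf 1\{A=a\}-t^2v\,\mathbf 1\{A=b\}-tv\,\mathbf 1\{A\notin\{a,b\}\}.$$

Define $\rho_b$ symmetrically. The statistic $D$ compares the two groups' scores. The statistic $\rho_a$ measures how badly calibration fails if $a$ is correct, allowing for the distortion caused by an unusually close vote.

For each $\varepsilon\in\{1/2,1/4,\dots\}$, the appendix fixes constants $\eta_\varepsilon\in(0,\varepsilon]$ and $n_\varepsilon\ge(2/\varepsilon)^4$. Scale $\varepsilon$ is *active* if $n\ge n_\varepsilon$. A duel is an *$\varepsilon$-contest* if:

- both of its counts exceed every other count by at least $\varepsilon n$;
- $\ell\le\eta_\varepsilon n$;
- for every $u\in[0,1]$, at least $\varepsilon n$ retained rounded scores are at distance at least $\varepsilon$ from $u$.

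Let $\psi_\varepsilon$ indicate an $\varepsilon$-contest in which $D\ge\varepsilon$, $\rho_a\ge\varepsilon$, $\rho_a>\rho_b$, and at least $\varepsilon n$ of the $x_i$ are at most $1-\varepsilon$. Let $\psi$ indicate that $\psi_\varepsilon=1$ for some active $\varepsilon$.

**Why a correction is needed.** It is tempting to switch whenever $\psi=1$. But a rival can be almost a copy of the correct answer, in both frequency and scores. The reserve is then quadratic in the distance between their score laws, while the net harm from switching can be linear. We cancel the linear term exactly.

For $\xi\in\{\pm1\}^k$, exchange $x_i$ and $y_i$ whenever $\xi_i=-1$. Let $\psi(\xi)$ be the resulting value of $\psi$, and let $\chi(\xi)$ indicate that the resulting $D$ is at most $n^{-1/4}$. With $\mathbb E_\xi$ the uniform average, put

$$\bar\psi=\mathbb E_\xi\psi,\qquad \Gamma=\mathbb E_\xi[\chi\,\xi\xi^\top],\qquad \gamma=\Gamma^{-1}\mathbb E_\xi[\psi\,\xi],$$

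$$G(\xi)=\psi(\xi)+\chi(\xi)\big(2k\bar\psi-\gamma^\top\xi\big). \tag{2}$$

Stage 2 switches from $a$ to $b$ with probability $G=G(1,\dots,1)$. Lemma 2 shows that this is well defined and that the remaining effect is cubic.

### 4.3 Stage 3: recover an outvoted answer

Let $\widehat H=\sum_{i\le n}H(V_i)$. The *gate is open at scale $\varepsilon$* if $\widehat H\ge\varepsilon n$ and at least $\varepsilon n$ of the first $n$ scores are at most $1/2$. An answer $b$ is *endorsed* if

$$\sum_{i\le n:\,V_i\le1/2}(\mathbf 1\{A_i=b\}-V_i)\ge-\widehat H/8
\quad\text{and}\quad
\sum_{i\le n:\,V_i>1/2}(\mathbf 1\{A_i=b\}-V_i)\ge-\widehat H/8. \tag{3}$$

When $\widehat H>0$, an endorsed answer holds a strict majority of the votes scored above $1/2$, so it is unique. If the gate is open at an active scale and some answer is endorsed, return it. Otherwise return the answer from Stage 2.

## 5 RELATED WORK

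**Scores and weighted votes.** The closest work is Anonymous (2026), which supplies the model and the protection requirement. Its half-floor weight suggested the factor $2+H$ in $Z_1$. Its Proposition 10 shows that plurality among scores above one half has error at most $e^{-Nh^2/2}$. Stage 3 builds on that selector and obtains the same order of exponent with protection. Optimal weights are known for specified error models (Nitzan & Paroush, 1982; Kuang et al., 2026). Here the allocation of wrong answers is arbitrary and unknown.

**Selecting the most probable answer.** Without scores, plurality is optimal among label-symmetric rules at a fixed sample size. This principle goes back to Bahadur & Goodman (1952); D'Archivio et al. (2026, Lemma 4) give a recent multinomial strengthening. The proof of Theorem 1 embeds that classical comparison in calibrated laws whose scores vary. Stopping once a vote is decided is the curtailment idea of Bechhofer & Kulkarni (1984). Sequential certificates such as those of Ota et al. (2026) concern the modal answer and do not compare accuracy with a fixed vote.

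**Exact dominance and extra samples.** Han et al. (2026) characterize procedures that dominate a single query across binary questions, without scores. They also find a budget threshold and use an exact finite-sample correction. Comparing a procedure that has one extra participant with a benchmark recalls Bulow & Klemperer (1996).

**Universal tests.** Tests that meet a law-dependent exponent constraint appear in Levitan & Merhav (2002), following Hoeffding (1965). Such guarantees ignore subexponential factors and so do not give (1). The second term of $Z_1$ adapts the unbiased pair statistics used for calibration testing (Widmann et al., 2019). The cancellation in (2) follows the idea of locally unbiased tests (Lehmann & Romano, 2005).

## 6 DISCUSSION AND LIMITATIONS

For a calibrated verifier with finitely many interior scores, $N+1$ is the smallest cap at which protection is compatible with a better exponent or with recovering an outvoted answer. The expected cost need not increase.

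The rule is an existence result, not a practical recommendation. Its threshold $N_0$ is independent of the law and the number of answers, but it is very large, and (2) averages over exponentially many exchanges. The guarantees assume exact per-problem calibration. The laws behind Theorem 1 use many answers, and their losses can be exponentially small.

Three questions are not settled here: gains at cap $N$ when the score law has no atom at its maximum, protective tie-breaking at cap $N$, and protective recovery of an outvoted answer when no score exceeds one half.

## AI USE STATEMENT

An AI system wrote this paper. The proofs have not been refereed or machine-checked.

## A READER'S GUIDE AND NOTATION

### A.1 A route through the proofs

| Question | Section |
|---|---|
| Why does cap $N$ prevent gains? | B.1 |
| What does Stage 1 cost and earn? | B.2 |
| Why is the effect of Stage 2 cubic near a copy? | B.3 |
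| How rare are harmful switches? | B.4 |
| How rare are wrong endorsements? | B.5 |
| Why does the reserve cover every loss? | B.6 |
| Where do the gains come from? | B.7 |

### A.2 Standard tools

Hoeffding's (1963) inequality says that an average of $s$ independent variables, each in an interval of length $L$, exceeds its mean by $x$ with probability at most $e^{-2sx^2/L^2}$. It also holds for sampling without replacement. Harris's (1960) inequality says that an increasing and a decreasing function of independent bits have nonpositive covariance. By a union bound, at least $j$ of $s$ iid draws fall in a set of probability $x$ with probability at most $2^sx^j$.

For a wrong answer $b$ with $0<p_b<p$, put

$$X_b=\mathbf 1\{A=a^\star\}-\mathbf 1\{A=b\},\qquad t_b=\sqrt{p_b/p},\qquad m_b=\mathbb E\,t_b^{X_b}=1-p(1-t_b)^2 .$$

Then $m_b\le m_0$, with equality exactly for $b\in J$, and

$$m_b\ge t_b\ge\sqrt{p_b},\qquad m_b\ge1-p. \tag{4}$$

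Let $P_\lambda$ have density proportional to $\lambda^{X_b}$ with respect to $P$, and write $P_\circ=P_{t_b}$. Under $P_\circ$, the answers $a^\star$ and $b$ are equally likely. If an event $E$ on $s$ candidates implies $C_{a^\star}-C_b\le j$, then

$$P^s(E)\le m_b^s\,t_b^{-j}\,P_\circ^s(E). \tag{5}$$

Suppose $P'$ has bounded log-density with respect to $P$, and $P'^{\,s}(E_s)$ stays away from zero along a sequence of sizes $s$. The law of large numbers gives, along that sequence,

$$P^s(E_s)\ge\exp\{-s\,\mathrm{KL}(P'\|P)-o(s)\}. \tag{6}$$

The divergence $\mathrm{KL}(P_\lambda\|P)$ is continuous in $\lambda$ and equals $-\log m_b$ at $\lambda=t_b$.

Finally, let $\pi_b(v)=P(A=b\mid V=v)$. Let $\bar Q_a$ be the law of $S$ given $A=a$, and set

$$d_b=\|\bar Q_{a^\star}-\bar Q_b\|_1,\qquad \sigma_b=\mathbb P(\text{duel }\{a^\star,b\}\text{ with }\ell\le1).$$

Answers of probability zero are omitted throughout.

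## B CORE PROOFS

### B.1 No gain at an equal cap

**Proof of Theorem 1.** *Step 1: the test laws.* Choose a set of $K>1/w$ *main* labels containing all answers of $P$, and $L>1/v_0$ further *spare* labels. Put $c=(1-w)/((K-1)w)$, so that $0<c<1$. Fix $\tau\in(0,1/2]$.

For each main label $a$, define a law $T_a$ with correct answer $a$. Its score equals $w$ with probability $1-\tau$ and is otherwise drawn from the score law of $P$. Given score $v$:

- label $a$ has probability $v$;
- each other main label has probability $cv$;
- the spare labels share the remainder, $1-v/w$, equally.

This law is calibrated. The correct mass is at least $v_0>1/L$, so $T_a\in\mathcal C$. Spare labels never carry score $w$. As measures,

$$T_a\ge\tfrac12cv_0P\ \text{ on }\{V=w\},\qquad T_a\ge\tau cv_0P\ \text{ on }\{V<w\}. \tag{7}$$

*Step 2: compare total accuracies.* Draw all $N$ candidates, even if $\varphi$ stops early. With respect to a common measure, $T_a^N$ has density $c^{-C_a}$. Let $f$ be the maximum of these $K$ densities, and sum each rule's accuracy over the $K$ laws.

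On a pool with no spare count leader, plurality contributes $f$. The rule $\varphi$ always contributes at most $f$. It contributes at most $cf$ on the event $O$ that all answers are main and it does not return a count leader. If $\varphi$ is at least as accurate as plurality on all $K$ laws, then for each main $a$,

$$(1-c)\,T_a^N(O)\le\sum_{a'\text{ main}}T_{a'}^N(\text{a spare label is a count leader}). \tag{8}$$

*Step 3: bound both sides.* If at least $\theta N/2$ scores equal $w$, some main label has at least $\theta N/(2K)$ votes. Each summand in (8) is therefore at most

$$2^N\tau^{(1-\theta/2)N}+L\,2^NL^{-\theta N/(2K)}.$$

Choose $L$ so large that $L^{-\theta/(2K)}\le\tau$. Let $E$ be the event in part 1. By (7),

$$T_a^N(O)\ge(cv_0/2)^N\tau^{(1-\theta)N}P^N(E).$$

Eventual protection on these $K$ fixed laws now gives, for large $N$,

$$P^N(E)\le\frac{K(L+1)}{1-c}\Big(\frac{4\tau^{\theta/2}}{cv_0}\Big)^N .$$

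Taking $\tau$ small proves part 1.

*Step 4: consequences.* For part 2, take $b\in J$, $0<\lambda<t_b$ and $0<\theta<P_\lambda(V=w)$. With $P_\lambda$-probability tending to one, $C_b>C_{a^\star}$ and at least $\theta N$ scores equal $w$. On this event, $\varphi$ errs unless $E$ occurs. By (6) and part 1, $I_\varphi\le\mathrm{KL}(P_\lambda\|P)$. Let $\lambda\uparrow t_b$.

For part 3, take $\theta<P(V=w)$. The same event then has $P$-probability tending to one. □

**Proof of Proposition 1.** Apply (8) with $P$ the empirical law of the given pool. If $w$ occurs $j>K$ times, (7) shows that the pool has $T_a^N$-probability at least a constant times $\tau^{N-j}$.

A spare label can be a count leader only if some spare label repeats or at most $K$ scores equal $w$. This has probability at most $N^2/L+2^N\tau^{N-K}$. Let $L\to\infty$ and then $\tau\to0$. The probability that the rule does not return a count leader on this pool must be zero. □

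### B.2 The cost and the reserve

**Proof of Theorem 2, part 1.** The expected number of candidates is

$$N-\mathbb P(\text{early stop})+N^{-2}\,\mathbb P(\text{duel with }\ell\le1).$$

Take an answer sequence with a duel $\{a,b\}$ and $\ell\le1$, named so that $p_a\ge p_b$. Change its first two $b$'s into $a$'s. Its probability does not decrease, and it now causes an early stop. In the new sequence $a$ is the unique leader and $b$ the unique runner-up, so there are at most $N^2$ preimages. The last term in the display is thus at most $\mathbb P(\text{early stop})$. □

Until the end of B.6, assume $P\in\mathcal C$ and $q>0$. If $q=0$, the rule never errs.

**Lemma 1 (Reserve).** *For each wrong $b$ there is a number $z_b$ satisfying*

$$z_b\ge(p-p_b)+h_2+p_bd_b^2/N \tag{9}$$

*with the following property. Condition on the first $n$ answers, and suppose they form a duel $\{a^\star,b\}$. Let $\beta$ and $\beta_0$ be the accuracies of the provisional answer and of plurality. Then $\beta=\beta_0$ if $\ell\ge2$, and otherwise*

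$$\frac{p_b\,\omega^3z_b}{320N^2}\le\beta-\beta_0\le z_b .$$

*Proof.* Given the answers, the scores are independent with laws $Q_a$. Let $z_b=\mathbb EZ_1$ with $a=a^\star$, so that $z_b\le5$.

Since $\pi_b(v)\le1-v$, the first term of $Z_1$ has mean

$$\mathbb E[(2+H(V))(V-\pi_b(V))]\ge2(p-p_b)+h_2 .$$

For the second term, calibration gives

$$\mathbb E\big[(2V-\mathbf 1\{A\in\{a^\star,b\}\})\mathbf 1\{S=u\}\big]=p\bar Q_{a^\star}(u)-p_b\bar Q_b(u).$$

Its mean is therefore

$$\langle p\bar Q_{a^\star}-p_b\bar Q_b,\ \bar Q_{a^\star}-\bar Q_b\rangle\ge p_b\|\bar Q_{a^\star}-\bar Q_b\|_2^2-(p-p_b).$$

There are $N$ rounded scores, so Cauchy–Schwarz gives (9).

If $\ell=1$, candidate $N$ creates a tie with probability $p$ or $p_b$. Then $\beta-\beta_0$ is this probability times $z_b/(16N^2)$, and both bounds hold.

Suppose $\ell=0$. Put $r=1-p-p_b$, $\mu_a=\mathbb E[V\mid A=a]$, and $\bar h=\mathbb E[H^2\mid A=a^\star]+\mathbb E[H^2\mid A=b]$. In each of the two exceptional cases, plurality is correct with probability $1/2$. Hence

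$$N^2(\beta-\beta_0)=\frac{rz_b}{16}+\frac{pp_b(\mu_{a^\star}-\mu_b)\,\bar h}{32}. \tag{10}$$

We have $p\bar h\le h_2+(p-p_b)\le z_b$, which gives the upper bound.

For the lower bound, calibration gives $\bar h\ge\mathbb E[VH^2]\ge h_2/2$ and

$$\sum_{a\ne a^\star}pp_a(\mu_{a^\star}-\mu_a)=(1-p)\mathbb EV^2-p\,\mathbb E[V(1-V)]=\omega .$$

Thus $pp_b(\mu_{a^\star}-\mu_b)\ge\omega-pr$. Consequently (10) is at least

$$\frac{rz_b+\omega\bar h}{32}\ge\frac{z_b(r+\omega h_2)}{320}.$$

It remains to show $r+\omega h_2\ge\omega^3$. This is clear if $r\ge\omega$. Otherwise use $2p-1\ge-r$ to get

$$2h=\mathbb E|2V-1|+2p-1\ge4\omega-r\ge2\omega .$$

Then $h_2\ge h^2\ge\omega^2$. □

Define the reserve $R_b=\sigma_b\,p_b\,\omega^3z_b$.

### B.3 Exact cancellation

Given the first $n$ answers, with a duel $\{a^\star,b\}$, let $g$ be the mean of $G$ when $a^\star$ is treated as provisional. Let $g'$ be its mean when $b$ is.

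**Lemma 2 (Cubic asymmetry).** *For $N$ above an absolute constant, $G$ is well defined and lies in $[0,1]$. Moreover,*

$$\psi\le G\le\psi+4n\chi\bar\psi,\qquad |g-g'|\le(Nd_b)^3 .$$

*Proof.* Since $k\le n/2$, Hoeffding's inequality and a union bound over $N$ thresholds give

$$\mathbb P_\xi(D\ge x)\le2Ne^{-x^2n}. \tag{11}$$

Active scales satisfy $\varepsilon\ge2n^{-1/4}$, so $\psi\chi=0$. For large $N$,

$$\bar\psi\le\mathbb P_\xi(\chi=0)\le2Ne^{-\sqrt n}\le\frac1{4n}.$$

Each entry of $\Gamma$ is then within $1/(4n)$ of the identity matrix. Hence $\Gamma$ is invertible and $\|\gamma\|_\infty\le2\bar\psi$. The bracket in (2) lies in $[0,4k\bar\psi]\subseteq[0,1]$, which proves the bounds on $G$.

Exchanging the data by $\xi^0$ multiplies each $\gamma_i$ by $\xi_i^0$ and preserves $\bar\psi$. So the rule's switching probability on the exchanged data is exactly $G(\xi^0)$. Since $\chi(-\xi)=\chi(\xi)$,

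$$\mathbb E_\xi[G(\xi)\xi]=\mathbb E_\xi[\psi\xi]-\Gamma\gamma=0. \tag{12}$$

Write $\bar Q_{a^\star}\otimes\bar Q_b=\Sigma+\Delta$, where $\Sigma$ is symmetric and $\Delta$ antisymmetric under exchange of coordinates. Then $\Sigma$ is a probability measure and $\|\Delta\|_1\le d_b$. Condition also on the scores outside the duel. The means $g$ and $g'$ integrate the same function $G$ against $(\Sigma+\Delta)^{\otimes k}$ and $(\Sigma-\Delta)^{\otimes k}$.

Expand both products. Terms with an even number of factors $\Delta$ cancel in the difference. A term with just one such factor, in position $i$, is multiplied by $\xi_i$ under an exchange, so its integral vanishes by (12). If $kd_b\le1$, the remaining terms total at most

$$2\sum_{j\ge3}\frac{(kd_b)^j}{j!}\le(kd_b)^3 .$$

If $kd_b>1$, the claim is trivial. □

### B.4 Harmful switches are rare relative to ties

The reserve can be arbitrarily small. We therefore need bounds proportional to it that hold uniformly over $\mathcal C$.

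**Lemma 3 (Relative rarity).** *Fix $\varepsilon\in(0,1/2]$ and put $\kappa=\varepsilon^3/200$. There are $\eta_\varepsilon$ and $n_\varepsilon$, depending only on $\varepsilon$, such that the following holds for $n\ge n_\varepsilon$. Let $B$ be the event that $\{a^\star,b\}$ is an $\varepsilon$-contest and at least $\varepsilon n/4$ correct candidates have $S\le1-\varepsilon$. Then*

$$\mathbb P(B)\le e^{\kappa n}(p_b\omega)^9\sigma_b,\qquad \mathbb P(B,\ \rho_{a^\star}\ge\varepsilon)\le e^{-\kappa n}(p_b\omega)^9\sigma_b .$$

*Proof.* The constant $\eta=\eta_\varepsilon\le\varepsilon/20$ is chosen in Step 4. All lower bounds imposed on $n$ depend only on $\varepsilon$.

*Step 1: isolate a block.* Choose a uniformly random block of $s=\lfloor\varepsilon n/4\rfloor$ positions. Classify answers as $a^\star$, $b$ or other. Consider the $6N$ functions $\mathbf 1\{\text{class}\}\mathbf 1\{S\le u\}$ and $S\,\mathbf 1\{\text{class}\}\mathbf 1\{S\le u\}$. Call the block *representative* if each has block average within $\eta$ of its pool average. For every pool, this has probability at least $1-12Ne^{-2\eta^2s}\ge1/2$.

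On $B$, a representative block satisfies the event $E$ consisting of:

- (i) $|C_{a^\star}-C_b|\le3\eta s$ within the block;
- (ii) at least $\varepsilon s/8$ of its candidates are correct with $S\le1-\varepsilon$;
- (iii) at least $\varepsilon s/2$ of its candidates have $|S-p|\ge\varepsilon$.

If also $\rho_{a^\star}\ge\varepsilon$, the block satisfies

- (iv) $\max_u\big|\sum_{i\in\text{block}}\mathbf 1\{S_i\le u\}f^{a^\star b}_{t_b}(A_i,V_i)\big|\ge\varepsilon s/2$.

Indeed, restoring the $\ell+2$ unretained candidates changes the relevant average by at most $2\eta$. Passing to the block changes it by at most $4\eta$, and replacing $S$ by $V$ inside $f$ changes it by at most $1/n\le\eta$.

The positions outside the block satisfy the event $F$ that the two duel counts differ by at most $2\eta n$ and exceed all other counts by at least $s+4$. The block is independent of its complement, so

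$$\mathbb P(B)\le2\,\mathbb P(F)\,P^s(E).$$

The same holds with $\rho_{a^\star}\ge\varepsilon$ added on the left and (iv) added on the right.

*Step 2: use the block to make a tie.* On $F$, every block yields a duel $\{a^\star,b\}$. Suppose the outside gap is $j\le2\eta n\le s$. Give the first $j$ block votes to the trailing answer; this has probability at least $p_b^{\,j}$. Let $s'$ be the largest even integer at most $s-j$, and require the next $s'$ votes to favor neither answer.

Under $P_\circ$, this last event has probability at least $1/(s'+1)$. It is the probability that two iid symmetric walks of length $s'/2$ end at the same point, among at most $s'+1$ possible points. Its $P$-probability is therefore at least $m_b^{s}/N$. At most one block vote remains, so the final gap is at most one. Thus $\sigma_b\ge\mathbb P(F)\,p_b^{2\eta n}m_b^s/N$. With $U=P^s(E)/m_b^s$,

$$\mathbb P(B)\le2N\,p_b^{-2\eta n}\,U\sigma_b. \tag{13}$$

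*Step 3: three bounds on $U$.* For a constant $C=C(\varepsilon)\ge1$,

$$U\le p_b^{-\eta n},\qquad U\le C^np_b^{\varepsilon s/16-\eta n},\qquad U\le C^n\omega^{\varepsilon s/2}p_b^{-s/2}. \tag{14}$$

The first follows from (i), (4) and (5). It improves when (iv) is added. Under $P_\circ$, the conditional mean of $f^{a^\star b}_{t_b}$ at score $v$ is proportional to

$$(1-v)v\,t_b-t_b^2v\,\frac{\pi_b(v)}{t_b}-t_bv\,(1-v-\pi_b(v))=0 .$$

Since $|f|\le1$, Hoeffding's inequality multiplies the first bound by $2Ne^{-\varepsilon^2s/8}$ in that case.

For the second bound, give weight $\sqrt{p_b}$ to a correct candidate with $S>1-\varepsilon$. Give weight $1/\sqrt{p_b}$ to a candidate with answer $b$, and weight one to all others. Markov's inequality gives

$$P(S\le1-\varepsilon)\le P(1-V\ge\varepsilon/2)\le2(1-p)/\varepsilon .$$

By (4), the mean weight is at most $(3+2/\varepsilon)m_b$. On (i) and (ii), the product of the block's weights is at least $p_b^{3\eta s/2-\varepsilon s/16}$. Apply Markov's inequality to this product.

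For the third bound, Chebyshev's inequality gives $P(|S-p|\ge\varepsilon)\le4\omega/\varepsilon^2$. Combine (iii) with $m_b\ge\sqrt{p_b}$.

*Step 4: interpolate.* Choose $\theta\in(0,\varepsilon/16]$ with $C^{2\theta}\le e^{\kappa/2}$, and set $\eta=\theta\varepsilon^2/500$. The geometric mean of (14), with weights $1-\theta-\theta^2$, $\theta$ and $\theta^2$, gives

$$p_b^{-2\eta n}U\le e^{\kappa n/2}\,p_b^{\theta\varepsilon s/32-3\eta n}\,\omega^{\theta^2\varepsilon s/2}.$$

The exponents of $p_b$ and $\omega$ grow linearly in $n$, so both eventually exceed nine. With (13), this proves the first claim. Adding (iv) contributes the factor $(2Ne^{-\varepsilon^2s/8})^{1-\theta-\theta^2}$, which is at most $e^{-2\kappa n}$ for large $n$. This proves the second. □

**Total switching probability.** Let $M_b=\mathbb E[g\,\mathbf 1\{\text{duel }\{a^\star,b\}\}]$. By Lemma 2,

$$G\le\sum_{\varepsilon\text{ active}}\big(\psi_\varepsilon+4n\chi\,\mathbb E_\xi\psi_\varepsilon\big). \tag{15}$$

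Treat $a^\star$ as provisional. Then $\psi_\varepsilon=1$ implies both $B$ and $\rho_{a^\star}\ge\varepsilon$.

If $\chi\,\mathbb E_\xi\psi_\varepsilon>0$, the pool is an $\varepsilon$-contest, because that property is unchanged by exchanges. At least $\varepsilon n$ of the $2k$ paired scores are at most $1-\varepsilon$, and the two groups' numbers of such scores differ by at most $n^{3/4}\le\varepsilon n/2$. So $B$ holds again.

By (11), $\mathbb E_\xi\psi_\varepsilon\le2Ne^{-\varepsilon^2n}$. After enlarging $n_\varepsilon$, the contribution of scale $\varepsilon$ to $M_b$ is therefore at most

$$2e^{-\varepsilon^3n/200}(p_b\omega)^9\sigma_b. \tag{16}$$

There are at most $n$ active scales, each with $\varepsilon\ge2n^{-1/4}$. Hence

$$M_b\le\alpha_n(p_b\omega)^9\sigma_b,\qquad \alpha_n=2n\exp(-n^{1/4}/25). \tag{17}$$

### B.5 Wrong endorsements

**Lemma 4 (Cost of Stage 3).** *The constants $n_\varepsilon$ can be enlarged, independently of $P$, so that Stage 3 returns a wrong endorsed answer with probability at most $R_b/(640N^2)$, where $b$ is any leading rival.*

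*Proof.* Write $t=\sqrt{q/p}$.

*Step 1: the leading reserve.* We first show

$$\sigma_b\ge m_0^n\,q^{11}/N^3\qquad(b\in J). \tag{18}$$

Under $P_\circ$, both $a^\star$ and $b$ have the largest probability, which is at least $q$. Both appear among the first $n-8$ answers with probability at least $q^2$. In such a sequence, exchange the label $a^\star$ with a most frequent label. Then exchange $b$ with a most frequent label other than $a^\star$. Neither exchange lowers the probability, and each image has at most $N^2$ preimages. So $a^\star$ and $b$ have the two largest counts with probability at least $q^2/N^2$.

Fix the positions they jointly occupy and all other answers. If some split of these positions gives them the two largest counts, so does a split with gap at most one. Such a split has conditional probability at least $1/N$. The last eight answers give each four more votes with probability at least $q^8$. On the resulting event, $dP^n/dP_\circ^n\ge m_0^nt\ge m_0^nq$. This proves (18).

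*Step 2: endorsement forces a count lead.* For any wrong $a$ and any event $T$ on the scores that implies $\widehat H\ge8$, we claim

$$\mathbb P(T,\ a\text{ endorsed})\le N\,\mathbb P\big(T,\ C_a-C_{a^\star}\ge\widehat H/2\big). \tag{19}$$

Call a candidate *high* if its score exceeds $1/2$, and *low* otherwise. Condition on all scores and on the high candidates' answers. The second inequality in (3) makes $a$ lead $a^\star$ by at least $3\widehat H/4$ among high candidates.

Let $\Lambda$ be the sum of the low scores. The first inequality in (3) is increasing in the independent indicators $\mathbf 1\{A_i=a\}$. The expected number of low correct votes given these indicators is decreasing in them. By Harris's inequality, that number has mean at most $\Lambda$ given endorsement. By Markov's inequality, it is below $\Lambda+1$ with conditional probability at least $1/N$. In that case

$$C_a-C_{a^\star}\ge\tfrac34\widehat H-\tfrac18\widehat H-1\ge\tfrac12\widehat H ,$$

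which proves (19).

*Step 3: three bounds.* Let $m_0^nW$ be the probability that the gate is open at an active scale $\varepsilon$ and a wrong answer is endorsed. For a constant $C=C(\varepsilon)>1$,

$$W\le\frac Nq\,t^{\varepsilon n/2},\qquad W\le e^{-\varepsilon^2n}t^{-n},\qquad W\le C^n(\omega h_2)^{\varepsilon n/4}t^{-n}. \tag{20}$$

The first follows from (19), (5) and $\sum_{a\neq a^\star}t_a^2\le1/p$.

For the second, a wrong endorsement leaves the number of high correct votes at least $7\widehat H/8$ below the sum of the high scores. Apply Hoeffding's inequality given the scores, and use $m_0\ge t$.

For the third, an open gate requires at least $\varepsilon n/2$ candidates in each of $\{H(V)\ge\varepsilon/2\}$ and $\{V\le1/2\}$. Let $x$ be the product of these two sets' probabilities. The gate then has probability at most $3^nx^{\varepsilon n/2}$, while $\omega\ge x\varepsilon^2/16$ and $h_2\ge x\varepsilon^2/4$.

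*Step 4: interpolate.* Choose $\theta\in(0,\varepsilon/16]$ with $\theta\log C\le\varepsilon^2/2$. The weights $1-\theta-\theta^2$, $\theta$, $\theta^2$ in (20) give

$$W\le\frac Nq\,e^{-\theta\varepsilon^2n/2}\,t^{\varepsilon n/8}\,(\omega h_2)^{\theta^2\varepsilon n/4}.$$

Since $H(v)^2\le v$, we have $q=pt^2\ge h_2t^2$. Thus, beyond a threshold depending only on $\varepsilon$,

$$W\le\frac{\varepsilon\,q^{12}\omega^3h_2}{640N^5}.$$

The scales sum to at most one. By (9) and (18), $R_b\ge m_0^nq^{12}\omega^3h_2/N^3$. The lemma follows. □

### B.6 The reserve covers every loss

**Proof of Theorem 2, part 2.** After Stage 2, accuracy can differ from plurality's only in a duel containing $a^\star$. Fix its other answer $b$ and condition on the first $n$ answers.

Stage 1 uses only the first score of each duel answer and the later candidates. None of these is retained, so Stage 1 is conditionally independent of the data entering $G$. The accuracy after Stage 2 is therefore $\beta(1-g)+(1-\beta)g'$. Its excess over $\beta_0$ is

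$$(\beta-\beta_0)(1-2g)+(1-2\beta_0)g+(1-\beta)(g'-g). \tag{21}$$

We sum each term over answer sequences with duel $\{a^\star,b\}$, weighted by their probabilities.

*First term.* By Lemma 1, it contributes at least $R_b/(320N^2)-2z_bM_b$.

*Second term.* Pair each sequence with the one obtained by exchanging $a^\star$ and $b$. The two have the same $g$, because Stage 2 retains equally many scores from each answer and uses the counts symmetrically.

Their probabilities $x\ge x'$ satisfy $x-x'\le xn(p-p_b)/p$. Their plurality accuracies satisfy $|\beta_0+\beta_0'-1|\le p-p_b$, since exchanging the two labels moves the law of answer $N$ by $p-p_b$ in total variation. Hence

$$x(2\beta_0-1)+x'(2\beta_0'-1)\le(x-x')+2x'(p-p_b)\le(x+x')\,N\,\frac{p-p_b}{p}.$$

By (9), the second term contributes at least $-Nz_bM_b/p_b$.

*Third term.* Let $\bar\sigma_b$ be the probability of a duel $\{a^\star,b\}$. By Lemma 2, the loss is at most

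$$\min\{M_b,\ \bar\sigma_b(Nd_b)^3\}.$$

If $p-p_b\ge p_b/N$, then (9) bounds this by $Nz_bM_b/p_b$.

Otherwise $p/p_b<1+1/N$. Fix the positions carrying $a^\star$ or $b$, and all other answers. If some split of these positions gives a duel, so does a split with gap at most one. Such a split has conditional probability at least $N^{-1}(1+1/N)^{-N}\ge1/(3N)$. Thus $\bar\sigma_b\le3N\sigma_b$. By (17) and (9), the loss is at most

$$M_b^{1/3}(3N\sigma_b)^{2/3}N^2d_b^2\le3N^3\alpha_n^{1/3}(p_b\omega)^3\sigma_bd_b^2\le3N^4\alpha_n^{1/3}R_b .$$

*Total.* By (17), $z_bM_b/p_b\le\alpha_nR_b$. So (21) contributes at least

$$R_b\Big(\frac1{320N^2}-4N\alpha_n-3N^4\alpha_n^{1/3}\Big).$$

Since $\alpha_n$ decays faster than every power of $N$, this is at least $R_b/(640N^2)$ for all $N$ above an absolute constant. Choose $N_0$ above this constant and the one in Lemma 2.

Every rival now makes a nonnegative contribution. By Lemma 4, the contribution of one leading rival covers all losses from Stage 3. Below $N_0$ the rule is plurality, so (1) holds at every budget. □

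### B.7 Improvement and recovery

**Proof of Theorem 2, part 3.** Assume $Q_b\ne Q_{a^\star}$ for every $b\in J$. In particular, $V$ is not constant.

*Step 1: typical close votes are resolved correctly.* Fix $b\in J$ and work under $P_\circ$. Lemma 3 showed that $f^{a^\star b}_{t_b}$ has conditional mean zero at every score.

Now reverse the roles. For $t\in[0,1]$, put $\tau=tt_b$. The conditional mean of $f^{ba^\star}_t$ at score $v$ is a positive multiple of

$$(1-v)\pi_b(v)-\tau^2v^2-\tau v(1-v-\pi_b(v))=(\pi_b(v)-\tau v)(1-v+\tau v).$$

If this vanished almost surely, then $\pi_b(v)=\tau v$ almost surely. This includes the case $v=1$, $\tau=0$, since $\pi_b(1)=0$. It would follow that $Q_b=Q_{a^\star}$, which we have excluded. By compactness in $t$, there is a finite set $\mathcal U$ of thresholds with

$$\min_{t\in[0,1]}\max_{u\in\mathcal U}\big|\mathbb E_\circ[\mathbf 1\{V\le u\}f_t^{ba^\star}(A,V)]\big|>0 .$$

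For each fixed $u$, we have $\mathbf 1\{S\le u\}\to\mathbf 1\{V\le u\}$ as $n\to\infty$. The lower bound therefore survives rounding.

The other conditions in $\psi_\varepsilon$ also hold with room to spare in the population, for small $\varepsilon$:

- $a^\star$ and $b$ have equal mass $\sqrt{pq}/m_0$, while every other answer has mass at most $q/m_0$;
- their conditional score laws are still $Q_{a^\star}$ and $Q_b$, which differ;
- $V$ is not constant;
- candidates with answer $b$ have $V<1$ almost surely.

Apply Hoeffding's inequality to the $6N$ functions of Lemma 3 with a small fixed tolerance. This also makes $\ell/n$, and hence the unretained fraction, as small as needed. We obtain a fixed scale $\varepsilon$ and $c>0$ such that, for large $n$, the following has $P_\circ^n$-probability at least $1-e^{-cn}$: there is a duel $\{a^\star,b\}$, and $\psi_\varepsilon=1$ when $b$ is provisional.

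On this event $G=1$ if $b$ is provisional. If $a^\star$ is provisional, then $\psi=0$ because $\rho_{a^\star}<\rho_b$, and $\chi=0$ because $D\ge\varepsilon$; so $G=0$. In both cases Stage 2 returns $a^\star$.

*Step 2: bound all errors.* Fix a small $\zeta>0$. Every error is of one of three kinds.

First, Stage 2 may err while $C_{a^\star}-C_b\le\zeta n$ for some wrong $b$. By (5) and Step 1, this has probability at most $m_0^nt_b^{-\zeta n}e^{-cn}$ for $b\in J$, and at most $m_b^nt_b^{-\zeta n}$ for $b\notin J$. For small $\zeta$, each is exponentially smaller than $m_0^n$.

Second, Stage 2 may err although $a^\star$ leads every rival by more than $\zeta n$. Only the finitely many scales with $\varepsilon\ge\eta_\varepsilon>\zeta$ then contribute to (15). By (5), $\sigma_b\le m_b^n/t_b$, so (16) is exponentially smaller than $m_0^n$ at these scales.

Third, Stage 3 may return a wrong endorsed answer $b$. This cannot happen if $h=0$. If $h>0$, then (19) and Markov's inequality bound its probability by $N\big(\mathbb E\,t_b^{X_b+H(V)/2}\big)^n$. The expectation is strictly less than $m_b$.

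There are finitely many rivals, so $I_\varphi>I_1$.

*Step 3: the converse.* Suppose $Q_b=Q_{a^\star}$ for some $b\in J$. Exchange these two labels in $P$ to get a law $P'\in\mathcal C$ with correct answer $b$. Equality of the score laws gives $P'=P_{t_b^2}$.

Take $\lambda\in(t_b^2,t_b)$. Divergence increases strictly along an exponential family as the parameter moves away from the reference law, so

$$\mathrm{KL}(P_\lambda\|P')<\mathrm{KL}(P_\circ\|P')=I_1 .$$

An eventually protective rule fails to return $b$ under $P'$ with probability at most $e^{-NI_1+o(N)}$. Apply (6) to $N+1$ candidates, with reference law $P'$. It shows that the rule returns $b$ under $P_\lambda$ with probability tending to one. Applying (6) again, with reference law $P$, bounds its exponent on $P$ by $\mathrm{KL}(P_\lambda\|P)$. Let $\lambda\uparrow t_b$. □

**Proof of Theorem 2, part 4.** Assume $h>0$, since otherwise there is nothing to prove.

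If $P(V\le1/2)<h/2$, then $2p-1=h-\mathbb E(1-2V)_+\ge h/2$. So $P\in\mathcal C$, and part 2 with Hoeffding's inequality gives $e_\varphi(N)\le e_1(N)\le e^{-Nh^2/8}$.

Otherwise fix a scale $\varepsilon\le h/4$, which is active for large $n$. Stage 3 returns $a^\star$ unless one of the following occurs:

- $\widehat H<hn/2$;
- fewer than $hn/4$ scores are at most $1/2$;
- one of the two sums in (3), for the answer $a^\star$, is below $-hn/16$.

Apply Hoeffding's inequality, conditionally on the scores for the last event. This gives

$$e_\varphi(N)\le e^{-nh^2/2}+e^{-nh^2/8}+2e^{-nh^2/128}.$$

In both cases $I_\varphi\ge h^2/128$. □
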